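# The Dynamic Content of Social Comparison in Games with Equal Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Diermeier and Ting (2002) showed that if aspirations depend on the payoffs of a reference group, and the network of reference groups is nondecomposable, then only outcomes with equal payoffs can be stable. We ask whether play ever gets to such an outcome. We study satisficing agents in finite games with *equal treatment*, where players who take the same action get the same payoff. Every symmetric game qualifies. Suppose that noticeable shortfalls can trigger a switch to any action, and that the probability of switching vanishes with the shortfall fast enough to satisfy an integral condition. Then on every nondecomposable network, and from every initial state, play settles with probability one on an outcome with equal payoffs. For agents who react to every shortfall and give weight to their past aspirations, both nondecomposability and the integral condition are necessary for this conclusion. The prediction survives small amounts of noise, but it can take very long to come true. Holding fixed the numbers of actions and payoff values and three constants of the adjustment rules, the worst-case expected wait is $\exp(\Theta(ND))$ for $N$ players and a network of diameter $2\le D\le N/2$.

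## 1 Introduction

A theory of adaptation can predict an outcome in two senses. It can say that nothing else is stable, or it can say that the agents will end up there. The first claim is usually easier to prove, but an observer needs the second. A process whose stable outcomes all share some property may run forever without displaying it.

The distinction matters for a result of Bendor, Diermeier and Ting (2002; henceforth BDT). They show that when aspirations follow only one's own payoffs, any outcome of a game can be stable. They offer two remedies, randomness and social comparison. Their Theorem 6 says that if players emulate one another's payoffs through a nondecomposable network, then every stable outcome gives all players the same payoff. They conclude, for instance, that a village facing a threshold public goods problem has just two stable outcomes: everyone contributes or nobody does. Their later paper (Bendor, Diermeier and Ting 2015) extends the analysis of stable outcomes and adds a computational model.

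Does social comparison actually produce equality? There is reason to doubt it. A rich player may have no cause to move, and neither may a poor player who sees only other poor players. The few who envy a neighbor might search forever while everyone else stands still. On a line of three players this is just what happens if comparisons concern current payoffs only (Example 1 below).

We show that BDT's own aspiration rule escapes this trap in every game with equal treatment and on every nondecomposable network, under mild conditions on search. The reason is that their rule combines comparison with memory. We then show that the result withstands noise, and determine how long the process can take.

To our knowledge no convergence theorem was available for general reference networks. Dixon (2000), Oechssler (2002) and Palomino and Vega-Redondo (1999) study populations that share a single aspiration level. Posch (2001) and Cho and Matsui (2010) study socially influenced satisficers who are matched to play two-person games. Amaral et al. (2016) use neighborhood averages in spatial games, and find through master equations and simulation that different actions coexist.¹

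> ¹ Three ideas in our proofs are borrowed. Deriving convergence from paths of positive probability is standard (Young 1993). The infinite product that shows a profile can be held forever appears in work on individual aspirations (Karandikar et al. 1998; Chasparis, Arapostathis and Shamma 2013, Proposition 3.3). Yongacoglu, Arslan and Yüksel (2023) build paths to equilibrium in symmetric games by letting dissatisfied players copy others. For them satisfaction means best responding, so players with the same strategy are satisfied or dissatisfied together. That fails with reference groups, and Lemma 1 below is what replaces it.

## 2 The Dynamics of Social Comparison: A "Levelling" Theorem

There are $N\ge2$ players with a common set of $m\ge2$ actions. An outcome is an action profile $x=(x_1,\dots,x_N)$, and $x^t$ is the outcome in period $t=0,1,\dots$. Player $i$ gets $\pi_i(x^t)$ and has aspiration $a_{i,t}$. Payoffs and initial aspirations lie in $[-1,1]$. An outcome is *level* if all players get the same payoff.

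**Definition 1** *A game has **equal treatment** if $x_i=x_j$ implies $\pi_i(x)=\pi_j(x)$.*

Symmetric games have equal treatment, and so do many others, since payoffs may depend on who does what. Examples are threshold games in which some people's contributions count for more than others', and congestion games in which some vehicles cause more delay than others.

**Reference groups.** Aspirations follow BDT's rule,

$$a_{i,t+1}=\lambda_{i0}\,a_{i,t}+\sum_{j=1}^N\lambda_{ij}\,\pi_j(x^t). \tag{1}$$

The weights are nonnegative, $\sum_{j=0}^N\lambda_{ij}=1$, and $\lambda_{i0}$ and $\lambda_{ii}$ are positive. Player $i$ *emulates* $j$ if $\lambda_{ij}>0$. Write

$$w_{ij}=\frac{\lambda_{ij}}{1-\lambda_{i0}},\qquad b_i(x)=\sum_{j=1}^N w_{ij}\,\pi_j(x).$$

If $x$ is played repeatedly, $i$'s aspiration tends to the benchmark $b_i(x)$.

**Definition 2** *The network is **nondecomposable** if every nonempty proper subset of players contains someone who emulates a player outside it. Its **diameter** $D$ is then the least number such that every player can reach every other by at most $D$ links of emulation.*

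Let the payoffs of the game take $K\ge2$ distinct values, and let $\gamma$ be the smallest gap between two of them. Let $w$ be the smallest positive $w_{ij}$, and put $\varepsilon=w\gamma/2$.

**Satisficing and search.** Players satisfice in the sense of Simon (1955). Player $i$'s *shortfall* is $z_{i,t}=a_{i,t}-\pi_i(x^t)$. Given the state $(x^t,a_t)$, the players choose their next actions independently.

**S1** (satisficing): Player $i$ changes her action with probability $\sigma_i(z_{i,t})$, where $\sigma_i$ is nondecreasing, $\sigma_i(0)=0$ and $\sup\sigma_i<1$. If she changes, she draws from a fixed distribution that may depend on her current action and gives every other action positive probability.

**S2** (noticeable shortfalls matter): $\sigma_i(\varepsilon)>0$.

**S3** (tiny shortfalls rarely matter): $\int_0^1\sigma_i(z)\,z^{-1}dz<\infty$.

S2 holds in every game if $\sigma_i(z)>0$ for all $z>0$. S3 holds if $\sigma_i(z)$ is at most a multiple of some positive power of $z$. In particular the rule $\sigma(z)=\min\{cz,1-h\}$, $z>0$, of Chasparis, Arapostathis and Shamma (2013) satisfies all three axioms. Different players may use different rules. Nobody observes anyone else's action, so there is no imitation in the model.

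We say that play *levels* if from some period on it stays at a single level outcome. All aspirations then converge to the common payoff, so the state converges to a self-reinforcing equilibrium in BDT's sense.

**Theorem 1** *Consider any finite game with equal treatment and any nondecomposable network. If the players use any mix of rules satisfying S1–S3, then from every initial state play levels with probability one.*

(All proofs are in the appendix.)

The idea is to watch the lowest payoff, which we call the floor. After an unequal outcome has lasted for a while, the players at the floor who emulate someone richer are dissatisfied. Suppose that they happen to adopt a rich player's action. If the floor then falls, everyone at the new floor is disappointed by her own past, whomever she emulates. Likewise, if a formerly rich action now pays no more than the old floor, all its users are disappointed. In either case an entire action can be abandoned at once. If neither happens, then the floor has risen or the set of players above it has grown, and this cannot continue indefinitely.

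BDT's assumption A9 is the converse of equal treatment: different actions yield different payoffs. Adding it gives a dynamic version of their Corollary 1.

**Corollary 1** *Under the hypotheses of Theorem 1 and A9, with probability one all players eventually take the same action forever.*

The conditions on the network and on tiny shortfalls cannot be weakened.

**Theorem 2** *Fix weights as in (1), and switching probabilities that satisfy S1 with $\sigma_i(z)>0$ for all $i$ and all $z>0$. If the network is decomposable, or if even one player violates S3, then there are a symmetric two-action game and an initial state from which play levels with probability zero.*

For such agents, then, levelling is assured in all symmetric games *if and only if* the network is nondecomposable and S3 holds. Two examples show what memory and equal treatment contribute.

**Example 1 (memory).** Three players sit on a line, and each emulates herself and her neighbors. The actions are $A$ and $B$. A lone dissenter gets 1, and all other payoffs are 0. Replace (1) by the contemporaneous comparison $a_{i,t}=b_i(x^t)$. At $(A,B,B)$ player 1 gets the top payoff and player 3 sees only zeros, so only player 2 can move. Her move leads to $(A,A,B)$, where again only she can move. Inequality lasts forever.

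Under (1), player 1 remembers having been rich, and Theorem 1 applies. Note that play then ends with everyone getting zero. Levelling may well be levelling down.

**Example 2 (equal treatment).** Three players sit on a circle and have two actions. Unanimity gives everyone 1. Otherwise player $i$ gets 1 if her action differs from that of player $i+1$ (mod 3), and 0 if not. In a non-unanimous outcome exactly one player gets 0, and only she can be dissatisfied. If she moves, the outcome is again non-unanimous. So on any network, play that starts unequal stays unequal, although the players are identical up to rotation and the level outcomes are the best ones.

## 3 The Two Remedies Together – Randomness

Exact equality of payoffs looks fragile. An arbitrarily small personal bonus can remove every level outcome from a game, and then a theorem about stable outcomes has nothing to say. The dynamic prediction is more robust.

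A *$\xi$-perturbation* of the process allows two changes. First, player $i$'s realized payoff may be any number in $[-1,1]$ within $\xi$ of $\pi_i(x^t)$. It may be random and may depend on the player and on the history. Realized payoffs are used both in (1) and in the shortfall. Second, in each period each player independently trembles to an arbitrary action with probability at most $\xi$. We continue to call an outcome level if it is level in the original game.

**Theorem 3** *Under the hypotheses of Theorem 1 there are constants $C$ and $\xi_0>0$, depending on the game, the weights and the rules, with the following property. In any $\xi$-perturbation with $0<\xi\le\xi_0$, from any initial state, with probability one*

$$\limsup_{T\to\infty}\frac{\#\{t<T: x^t\text{ is not level}\}}{T}\le C\Big(\xi+\max_i\sigma_i(4\xi)\Big).$$

*The right side tends to zero with $\xi$.*

Thus when noise is small, all realized payoffs are within $2\xi$ of one another nearly all the time.

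## 4 The Cost of the Prediction – Waiting Times

Let $\tau$ be the first period with a level outcome, and let $M\ge\tau$ be the total number of periods whose outcome is not level. Three constants summarize the adjustment rules.

- $H$ is the least positive integer with $4\lambda_{i0}^H\le\varepsilon$ for all $i$. It measures how long aspirations take to catch up with a steady outcome.
- $\delta>0$ is a lower bound on the probability that a player keeps her action, and on the probability that a player with shortfall at least $\varepsilon$ takes any given action.
- $\beta=\min_i\prod_{k\ge0}\big(1-\sigma_i(2\lambda_{i0}^k)\big)$ is a lower bound on the probability that a player outlasts a fading disappointment. It is positive under S3.

**Theorem 4**

1. *Under the hypotheses of Theorem 1, let $L=(m-1)KD(H+2)$. From every initial state,*
$$E[\tau]\le E[M]\le L\,\delta^{-NL}\beta^{-N}.$$
*Hence $E[M]\le e^{CND}$, where $C$ depends only on $m$, $K$, $H$, $\delta$ and $\beta$.*

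2. *For all sufficiently large $N$ and every $D$ with $2\le D\le N/2$, there are a game, a network of diameter $D$ and rules satisfying the hypotheses of Theorem 1, with $m=K=4$, $H=1$ and $\delta=\beta=1/4$, such that from some initial state*
$$E[\tau]\ge e^{ND/240}.$$

A wait that is exponential in $N$ is what one expects if levelling requires a single coincidence involving many players.² Part (2) shows that it can require a whole run of them, in number proportional to the diameter. The wait can therefore be exponential in $N^2$. The game used is not symmetric, and its smallest payoff gap, its smallest weight and the shortfall that its players overlook all shrink with $N$.

> ² Exponential waits are known for win-stay, lose-shift play on graphs with fixed aspirations; see Mossel and Roch (2007).

Long waits do not require an artificial game or a special network. Return to BDT's village. Each player contributes at cost $c$ or shirks, and a good worth 1 to everyone is provided if at least $k$ contribute. The level outcomes are the two unanimous ones.

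**Theorem 5** *Consider the threshold game with $0<c<1/2$ and any weights in (1). Suppose that S1 holds, that $\sigma_i(\tfrac12-c)\ge d>0$ and $\sup\sigma_i\le1-d$ for all $i$, and that $1\le k\le dN/4$. Suppose that in period 0 the good is provided, someone shirks, and all aspirations are at least $\tfrac12-c$. Then with probability at least $1-2Te^{-dk/2}$, each of the periods $0,\dots,T$ has both contributors and shirkers, and in these periods the good is never missing twice in a row.*

If the threshold is a fixed small fraction of the village, free riding therefore persists for a time exponential in $N$ on every network. Under the hypotheses of Theorem 1 the village does become unanimous in the end. But someone who observes a large village of this kind should expect to see partial contribution.

## 5 Conclusions

For satisficers in games with equal treatment, BDT's restriction on stable outcomes is also a prediction about where play goes. Under S1–S3 it holds on every nondecomposable network, from every starting point, and approximately under small noise. Its practical force depends on the size of the group and, in the worst case, on the diameter of the network. Small and closely knit groups are thus the natural place to test it.

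We have not said which level outcome is reached, and we have not treated reinforcement learning. It also remains open whether a wait of order $\exp(cN^2)$ can occur in a symmetric game with a fixed number of actions.

## Appendix

We first record a fact about S3. For $0<\lambda<1$ and $u>0$, monotonicity gives

$$\sigma_i(u\lambda^{k+1})\log\tfrac1\lambda\le\int_{u\lambda^{k+1}}^{u\lambda^k}\frac{\sigma_i(z)}{z}\,dz\le\sigma_i(u\lambda^k)\log\tfrac1\lambda .$$

So S3 is equivalent to $\sum_k\sigma_i(u\lambda^k)<\infty$. Since $\sup\sigma_i<1$,

$$\prod_{k\ge0}\big(1-\sigma_i(u\lambda^k)\big)>0\quad\text{if and only if $\sigma_i$ satisfies S3.} \tag{2}$$

### Proof of Theorem 1 and of Theorem 4, part (1)

**Lemma 1** *Suppose that the game has equal treatment and the network is nondecomposable. For every outcome $x^0$ there is a sequence $x^0,\dots,x^\ell$, with $\ell\le L$ and $x^\ell$ level, that has the following property. If aspirations are computed along it by (1), from any initial values in $[-1,1]$, then every player who changes her action between $t$ and $t+1$ has $z_{i,t}\ge3\varepsilon/2$.*

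Proof: Let $f(x)=\min_i\pi_i(x)$ be the floor. Let $R(x)$ be the set of players who get more than $f(x)$, and $P(x)$ the set of players outside $R(x)$ who emulate someone in it. We build the sequence in rounds, stopping as soon as a level outcome appears.

A round starts in some period $s$ with an outcome $x$ that is not level. Then $R(x)$ is a nonempty proper subset of the players. Put $U=R(x)\cup P(x)$. Every player has $b_i(x)\ge f(x)$. Every member of $U$ gives weight at least $w$ to a payoff of at least $f(x)+\gamma$ (her own, if she is in $R(x)$), so she has $b_i(x)\ge f(x)+2\varepsilon$.

Play $x$ in periods $s,\dots,s+H$. By (1), $|a_{i,s+k}-b_i(x)|\le2\lambda_{i0}^k$ for $k\le H+1$. Hence for both $t=s+H$ and $t=s+H+1$,

$$a_{i,t}\ge f(x)-\varepsilon/2\ \text{ for all } i,\qquad a_{i,t}\ge f(x)+3\varepsilon/2\ \text{ for } i\in U. \tag{3}$$

In period $s+H$ the members of $P(x)$ thus have shortfall at least $3\varepsilon/2$. Let them all switch to an action used by some member of $R(x)$, and let everyone else stay. Call the new outcome $y$.

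By equal treatment, no action in $x$ is used both inside and outside $R(x)$. Hence no action in $y$ is used both inside and outside $U$. If $y$ is level we stop. Otherwise one of four cases applies in period $s+H+1$.

*Case (a): $f(y)<f(x)$.* Take an action that pays $f(y)$. By equal treatment and (3), all its users have shortfall at least $\gamma-\varepsilon/2\ge3\varepsilon/2$.

*Case (b): $\pi_j(y)\le f(x)$ for some $j\in U$.* All users of the action $y_j$ belong to $U$ and get $\pi_j(y)$. By (3) they all have shortfall at least $3\varepsilon/2$.

In these two cases we add one more period to the round. Since $y$ is not level, it uses at least two actions. Let all users of the action just identified switch to another action in use, while everyone else stays. Call this a *merger*.

*Case (c): neither (a) nor (b) holds, and $f(y)>f(x)$.* The round ends at $y$.

*Case (d): neither (a) nor (b) holds, and $f(y)=f(x)$.* The round ends at $y$, and $R(y)\supseteq U$.

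It remains to count rounds. After $j$ consecutive rounds of type (d), the set $R$ contains everyone who can reach its original members by at most $j$ links. It never contains all the players, so $j\le D-1$. Between mergers the floor never falls from one round to the next, so there are at most $K-1$ rounds of type (c). Hence a merger or a level outcome occurs at least once in every $KD$ rounds.

The number of actions in use never rises, and each merger reduces it. An outcome with one action in use is level. So there are at most $(m-1)KD$ rounds, each with at most $H+2$ transitions. QED.

We return to the theorems. From any state, define a *trial* whose script is to follow the sequence of Lemma 1 and then remain at $x^\ell$ forever. By S1 and S2, each of the first $\ell$ transitions has probability at least $\delta^N$.

At a level outcome every benchmark equals the common payoff. So after $x^\ell$ has been repeated $k$ times, player $i$'s shortfall is at most $2\lambda_{i0}^k$. The probability that nobody ever moves again is therefore at least $\beta^N$, which is positive by (2).

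Thus a trial follows its script forever with probability at least $p=\delta^{NL}\beta^N$, whatever the state in which it begins. When play departs from the script, start a new trial in the period of the departure. The number of trials is finite with probability one and has mean at most $1/p$. This proves Theorem 1. Each trial contains at most $L$ periods that are not level, so $E[M]\le L/p$. QED.

### Proof of Theorem 2

Suppose that nobody in the nonempty proper subset $J$ emulates a player outside $J$. Let action $A$ always pay 1 and action $B$ always pay 0. Start the members of $J$ at $B$ with aspiration 0, and everyone else at $A$. Aspirations in $J$ remain 0, and the others never exceed 1. Nobody ever moves.

Suppose instead that $\sigma_i$ violates S3. Let unanimous outcomes pay everyone 0. In all other outcomes let $A$ pay 1 and $B$ pay 0. Start with $a_{i,0}=1$. Payoffs are nonnegative, so $a_{i,t}\ge\lambda_{i0}^t$ on every path. Only unanimous outcomes are level, and at them $z_{i,t}\ge\lambda_{i0}^t$. The probability of staying at one level outcome from period $s$ on is thus at most $\prod_{t\ge s}(1-\sigma_i(\lambda_{i0}^t))$, which is zero by (2). Now sum over $s$. QED.

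### Proof of Theorem 3

Put $\nu=\xi+\max_i\sigma_i(4\xi)$. Monotonicity and S3 imply that $\nu\to0$ as $\xi\to0$. Choose $\xi_0\le\varepsilon/4$ so small that $\nu\le1/4$ whenever $\xi\le\xi_0$. Let $G=\lfloor1/(2\nu)\rfloor$, so that $G\ge1/(4\nu)$ and $(1-\nu)^G\ge1/2$.

The script of a trial is now to follow the sequence of Lemma 1 and then repeat $x^\ell$ for $G$ more periods. A new trial starts when the script is broken or completed.

Along the script, perturbed aspirations differ by at most $\xi$ from unperturbed ones with the same starting values. Shortfalls therefore differ by at most $2\xi\le\varepsilon/2$. So every player who must switch has shortfall at least $\varepsilon$, and each of the first $\ell$ transitions has conditional probability at least $(\delta/2)^N$.

After $k$ repetitions of $x^\ell$, player $i$'s shortfall is at most $2\lambda_{i0}^k+2\xi\le\max\{4\lambda_{i0}^k,4\xi\}$. She keeps her action with probability at least $(1-\nu)(1-\sigma_i(4\lambda_{i0}^k))$. Let $\beta'=\min_i\prod_{k\ge0}(1-\sigma_i(4\lambda_{i0}^k))$, which is positive by (2). Given the past, each trial is completed with probability at least

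$$p'=(\delta/2)^{NL}(\beta'/2)^N,$$

and $p'$ does not depend on $\xi$.

By the strong law for bounded martingale differences, the lower limit of the fraction of completed trials is at least $p'$ with probability one. A completed trial lasts at least $G$ periods, and every trial contains at most $L$ periods that are not level. The upper limit of the frequency of such periods is therefore at most $L/(p'G)\le4L\nu/p'$. QED.

### Proof of Theorem 4, part (2)

In the construction, unanimity requires activity to spread down a chain of $D$ players. It can advance only while a large crowd repeatedly makes an improbable joint choice, and otherwise it is pushed back.

**The game.** Call players $1,\dots,D$ the *chain* and the other $n=N-D\ge N/2$ players the *crowd*. The four actions are being *idle* and three *trades*. A player who takes a trade is *active*.

If anyone is active, the *leader* is the active player with the lowest index, and one trade is *favored*. If just one trade is in use, it is the favored one. Otherwise, among the trades in use other than the leader's, the favored one is that with the fewest users in the crowd, ties being broken in a fixed order. We also call its users favored.

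Put $\theta=1/(16N)$. Idle players get 0. Active players who are not favored get $-\theta$. Favored players get $1/2$ if just one trade is in use and the leader is a chain player with an odd index. In all other cases they get 1. The game has equal treatment, $m=K=4$ and $\gamma=\theta$. Only unanimous outcomes are level.

**The network.** The weights $w_{ij}$ are as follows, with weights on the same player added together. Chain player $k$ puts $1/2$ on player 1, $1/4$ on herself and $1/4$ on player $k+1$, except that player $D$ spreads this last quarter evenly over the crowd. A crowd member puts $3/4$ on herself and spreads $1/4$ evenly over all $N$ players.

Player 1 is $D$ links from the crowd. Any chain player reaches the crowd in at most $D$ links, and reaches chain player $j$ in at most $j$ links by way of player 1. Crowd members emulate everyone. So the diameter is $D$. Also $w=1/(4N)$ and $\varepsilon=\theta/(8N)$.

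**The rules.** Let $\lambda_{i0}=\varepsilon/4$. A player whose shortfall is at least $\varepsilon$ *searches*: she draws her next action uniformly from all four. Any other player stays. Then S1–S3 hold, with $H=1$ and $\delta=\beta=1/4$.

Start with the chain idle, all three trades in use in the crowd, and $a_{i,0}=b_i(x^0)$. Put $x^{-1}=x^0$. Then $|a_{i,t}-b_i(x^{t-1})|\le\varepsilon/2$ for all $t\ge0$. So player $i$ searches in period $t$ if $b_i(x^{t-1})-\pi_i(x^t)\ge\theta/2$, and does not search if this difference is at most 0.

Define the *front* $r_t$ as the lowest index among players $1,\dots,D-1$ who are active or searching in period $t$, with $r_t=D$ if there is none. Thus $r_0=D$. Let $\rho$ be the first period with $r_t=1$. Player 1 is idle in every period $t\le\rho$.

**Step 1: who searches.** The following facts hold for $t\le\rho$.

(i) *A favored chain player does not search, and any other active chain player does.* Since player 1 gets 0, every chain benchmark lies in $[-\theta/2,1/2]$.

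(ii) *Someone is active.* This follows by induction. If the favored trade pays 1, none of its users searches. If it pays $1/2$, the leader does not search, by (i).

(iii) *An idle chain player $k<D$ searches in $t$ only if $k+1$ was favored in $t-1$.* By (i), $k$ herself was not favored in $t-1$. If $k+1$ was not favored either, then $b_k(x^{t-1})\le0$.

(iv) *Every crowd member who is not favored searches.* By (ii) someone got at least $1/2$ in $t-1$. So her benchmark is at least $-\theta+1/(8N)=\theta$, while her payoff is at most 0.

(v) *If the favored payoff is 1 in $t-1$ and $1/2$ in $t$, every crowd member searches in at least one of these periods.* If she was not favored in $t-1$, use (iv). If she was, then $b_i(x^{t-1})\ge3/4-\theta/4$, while her payoff in $t$ is at most $1/2$.

By (ii) and the idleness of player 1, no outcome up to period $\rho$ is level. Hence $\tau\ge\rho+1$, and $\rho$ is finite with probability one by Theorem 1.

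**Step 2: how the front moves.** Let $t<\rho$. The players with index below $r_t$ are idle in both $t$ and $t+1$. By (iii), only $r_t-1$ among them can search in $t+1$, and only if $r_t$ is favored in $t$. In that event $r_t$ is the leader, and a leader is favored only when a single trade is in use. This proves:

(vi) *We have $r_{t+1}\ge r_t-1$. If $r_{t+1}=r_t-1$, then in period $t$ just one trade is in use, and the favored payoff is $1/2$ or 1 according as $r_t$ is odd or even.*

Call a period *full* if all three trades are in use in the crowd. Call it *restless* if at least $n/2$ crowd members search. In a full period the favored trade has at most $n/2$ users in the crowd, so by (iv) the period is restless. A restless period that is not followed by a full one is a *fluke*. Given the past, a restless period is a fluke with probability at most

$$q=3(3/4)^{n/2}.$$

(vii) *If $t<\rho$ is full and $r_t=r<D$, then with conditional probability at least $(1-q)^2/16$ periods $t+1$ and $t+2$ are full and $r_{t+2}>r$.*

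To see this, note that in period $t$ player $r$ is either idle or an unfavored leader, who searches. In either case she is idle next period with probability at least $1/4$, independently of the crowd's choices. Repeating the argument, with probability at least $(1-q)^2/16$ both of the next two periods are full and $r$ is idle in both. On this event (vi) gives $r_{t+2}\ge r$. In period $t+1$ players $1,\dots,r$ are idle, so $r+1$ is idle or is the leader, and is not favored. By (iii), $r$ does not search in $t+2$. Hence $r_{t+2}>r$.

**Step 3: advancing takes flukes.** A *stretch* runs from a full period $s<\rho$ to the next full period or to $\rho$, whichever comes first. Call its last period $s'$, and let $F$ be the number of flukes among periods $s,\dots,s'-1$. Any restless period that is not a fluke ends the stretch in the following period. So, given the history up to $s$,

$$\Pr(F\ge h)\le q^h\qquad(h=0,1,\dots). \tag{4}$$

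We claim that

$$r_s-r_{s'}\le4F. \tag{5}$$

Let $j=r_s-r_{s'}\ge1$. By (vi) the front does not fall between $s$ and $s+1$. So $s'>s+1$, and $s$ is a fluke.

Also by (vi), there are periods $s<u_1<\dots<u_j<s'$ in which the front is about to fall from $r_s,r_s-1,\dots,r_s-j+1$ respectively. The favored payoff alternates between 1 and $1/2$ along these periods. Hence at least $\lfloor(j-1)/2\rfloor$ of the intervals $[u_l,u_{l+1}]$ begin with payoff 1 and end with payoff $1/2$, and these intervals are disjoint. By (v), each contains a restless period.

Every restless period strictly between $s$ and $s'$ is a fluke, except possibly $s'-1$. Counting $s$ as well, we get $F\ge\max\{1,\lfloor(j-1)/2\rfloor\}\ge j/4$. This proves (5).

**Step 4: the wait.** Let $Q=q^{-1/8}$. Take $N$ so large that $Q\ge2$ and

$$(1-\sqrt q)^{-2}\le1+(1-q)^2/32.$$

Group the stretches into consecutive pairs. If the first stretch of a pair ends at $\rho$, the second is empty. Let $V$ and $V'$ be the values of $Q^{D-r_t}$ at the start and end of a pair, and let $F^*$ be its total number of flukes. Expectations in the next paragraph are conditional on the history at the start of the pair.

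By (5), $V'\le VQ^{4F^*}$. Applying (4) to each stretch in turn,

$$E[Q^{4F^*}]\le\Big(\sum_{h\ge0}Q^{4h}q^h\Big)^2=(1-\sqrt q)^{-2}.$$

If the pair starts with the front at $D$, then $V=1$ and $E[V']\le2$. If it starts with the front below $D$, then on the event in (vii) we have $F^*=0$ and $V'\le V/2$. Therefore

$$E[V']\le V\Big((1-\sqrt q)^{-2}-(1-q)^2/32\Big)\le V.$$

In both cases $E[V']\le V+1$.

The quantity $Q^{D-r_t}$ is bounded, starts at 1, and equals $Q^{D-1}$ in period $\rho$. There are at most $\rho$ pairs. Optional stopping gives

$$Q^{D-1}\le1+E[\rho]\le E[\tau].$$

Finally, $\log(1/q)\ge\frac N4\log\frac43-\log3\ge N/15$ for large $N$, and $(D-1)/8\ge D/16$. Hence $E[\tau]\ge e^{ND/240}$. QED.

### Proof of Theorem 5

Call a history *good* if each of its periods has both contributors and shirkers and the public good is never missing twice in a row. Put $g_{i,t}=a_{i,t}+c$ and $\lambda=\lambda_{i0}$. All payoffs are at least $-c$, and they are at least $1-c$ when the good is provided. So $g_{i,t+1}\ge\lambda g_{i,t}$ always, and $g_{i,t+1}\ge\lambda g_{i,t}+1-\lambda$ after a period of provision.

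Both $\lambda/2+1-\lambda$ and $\lambda^2/2+1-\lambda$ are at least $1/2$. By induction, along a good history $g_{i,t}\ge1/2$ in period 0 and in every period that follows provision.

Suppose that the history is good through period $t$. We bound the probability that it stops being good in $t+1$. Note that $d\le1/2$, so $k\le N/8$.

*Case (a): the good is provided in $t$.* The shirkers get 1 and stay. The history remains good unless all contributors quit. There are at least $k$ of them, so this has probability at most $(1-d)^k\le e^{-dk}$.

*Case (b): the good is missing in $t$.* It was provided in $t-1$, so every shirker has shortfall at least $\frac12-c$. There are more than $N/2$ shirkers, and they switch independently with probabilities in $[d,1-d]$. The number $X$ who switch has mean $\mu\ge dN/2\ge2k$. The Chernoff bound $\Pr(X\le\mu/2)\le e^{-\mu/8}$ gives

$$\Pr(X<k)\le e^{-dN/16}\le e^{-dk/2}.$$

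The probability that all shirkers switch is at most $(1-d)^{N/2}\le e^{-dk/2}$. If neither event occurs, the history remains good.

In each case the probability is at most $2e^{-dk/2}$. Summing over $t=0,\dots,T-1$ completes the proof. QED.
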